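# Query-dependent ranking with latent heterogeneity and its capacity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Query-dependent ranking pools $n$ training queries to escape the slow rate imposed by the few judged documents of a single query. This paper determines when pooling succeeds if queries differ in ways that their features do not reveal. Each query has its own $\beta$-Hölder law of $b$-dimensional documents and their grades, drawn from an arbitrary unknown distribution. Regret is measured against the ranking function that knows this distribution and sees $m$ judged documents of the target query. The minimax regret has a sharp threshold at $\log n=\mathcal C_m$, where $\mathcal C_m\asymp m^{b/(2\beta+b)}$ is the Shannon capacity of $m$ judgments. Above the threshold, the regret is exponentially small in $\mathcal C_m$. Below it, no method improves on the rate of individual ranking if $\beta\le1$, and the regret stays polynomial in $m$ if $\beta>1$ and $b\ge2$. Two-sided bounds are also given for all sample sizes and all smoothness levels. They show that, with a fixed number $N\ge m+2$ of judgments per training query, arbitrary heterogeneity costs only a constant factor. For queries in the training set, the best possible regret as $n\to\infty$ is $e^{-\Theta(N)}$.

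**MSC 2020 subject classifications:** Primary 62F07, 62C12; secondary 62G20, 62B10.

**Keywords and phrases:** Channel capacity, empirical Bayes, local smoothing, metric entropy, minimax regret, ranking.

## 1. Introduction

Different search queries call for different rankings, but each query comes with few judged documents. A uniform ranking function ignores the differences. An individual ranking function, fitted to one query, converges at a rate governed by the number $N$ of its documents [4]. Query-dependent ranking lies between the two and borrows documents from similar queries [7].

Dai and Wang [5] gave this idea an asymptotic theory. They smooth over observed query features and obtain a rate in the number $n$ of queries, uniformly over target queries. Their benchmark is the best ranking function given the features, which is ideal when the features explain all differences between queries. Their experiments go beyond that setting: features are noisy, documents share hidden query effects, and the Yahoo! data offer only six query features. Latent query classes have also been modelled directly [10]. In such settings, the judged documents of a query carry information that its features lack, and the ideal ranking function uses both. The question is whether a rate in $n$ survives, and how many queries it takes.

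This is an empirical Bayes problem [17], also studied as learning to learn [2], in which the unknown distribution lives on a function space. Related theory covers binomial populations [12, 18], priors on VC classes [26], and finite mixtures of product laws [20, 23]. Robbins [17] noted that the law of the data need not identify the Bayes rule, and Li and Yang [13] study this obstacle for recalibration. For in-context learning, a threshold in the number of tasks was observed experimentally in [16]. Upper bounds on the gap to the Bayes rule are known for Gaussian linear tasks [24], and under a Hölder condition on the Bayes rule itself [21]. These results do not locate the threshold for an unrestricted distribution on a smoothness class.

This paper makes two contributions. The first identifies the threshold. If the target query has $m$ judged documents, the number of training queries needed is $\exp\{(1+o(1))\mathcal C_m\}$, where $\mathcal C_m$ is the capacity of the channel from a query to its $m$ judgments. The second bounds the minimax regret from both sides for all $n$, $N$ and $m$. For fixed $N$ and $m\le N-2$, the rate is that of a model without hidden heterogeneity, with no logarithmic loss.

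The link to capacity builds on the soft covering argument of Wyner [25] and the resolvability theory of Han and Verdú [8]. Three further steps are needed here:

- a concentration inequality for the information density on the scale $\sqrt{\mathcal C_m}$;
- a construction that turns capacity-achieving codes into hard ranking problems;
- an extrapolation from $N$ to $N+2$ exchangeable observations.

The second contribution rests on an entropy bound for all mixtures of products of smooth densities.

Section 2 defines the model and the regret, Section 3 the method, and Section 4 states the results. Section 5 summarizes them and their limits. All proofs are in the Appendix.

## 2. Ranking metrics under latent heterogeneity

A judged document is a point $Z=(D,Y)$ of $\mathcal Z=[0,1]^b\times\{1,\dots,K\}$, where $K\ge2$. Densities on $\mathcal Z$ are taken with respect to the uniform probability measure. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest of them. On $\mathcal Z$ we also maximize over $y$. For a fixed $L\ge2$, let
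$$\mathcal F=\{\text{densities }\phi\text{ on }\mathcal Z:\ \phi\ge1/L,\ \|\phi\|_{C^\beta}\le L\}.$$

A query has a hidden type $\xi$ with an arbitrary law $G$. Given $\xi$, its feature vector $Q\in[0,1]^p$ has density $w_\xi$. We allow $p=0$, meaning that there are no features. Given $\xi$ and $Q=q$, the documents are independent with density $\phi_\xi(\cdot|q)$. We call $(G,w,\phi)$ a population and write $\phi_Q=\int w_\xi\,dG$.

If $G$ is a point mass, the features explain everything. Noisy features are obtained by letting $\xi$ be the true feature and $w_\xi$ the density of its noisy version. Any effect shared by the documents of a query can also be included in $\xi$.

The training set consists of $n$ independent queries $(Q_i,Z_{i1},\dots,Z_{iN})$. An independent target query has feature $q$ and judged documents $S=(Z_1,\dots,Z_m)$, where $0\le m\le N$. Two further documents $D,D'$ of the target are to be ordered. The case $m=0$ is a *novel* query. The case $m=N$ is an *observed* query, that is, one member of a training set of $n+1$ queries.

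A ranking function $f_q(S,D,D')\in\{-1,1\}$ has mis-ranking error
$$\mathrm{MRE}(f_q)=P\big((Y-Y')f_q(S,D,D')<0\mid Q=q\big).$$
Put $J=m+2$ and
$$\mu_q=\int w_\xi(q)\,\phi_\xi(\cdot|q)^{\otimes J}\,dG(\xi).$$
For an integrable function $\mu$ on $\mathcal Z^J$, write $\mu(A)=\int_A\mu$ and
$$\Delta_\mu(S,d,d')=K^{-2}\sum_{y,y'}\operatorname{sign}(y-y')\,\mu\big(S,(d,y),(d',y')\big).$$
Let $f[\mu]$ equal $1$ where $\Delta_\mu\ge0$ and $-1$ elsewhere.

**Lemma 1.** *The function $f_q^*=f[\mu_q]$ minimizes $\mathrm{MRE}$, and for every $\mu$,*
$$\phi_Q(q)\big\{\mathrm{MRE}(f[\mu])-\mathrm{MRE}(f_q^*)\big\}\le\|\mu-\mu_q\|_1 .$$

For an estimated ranking function, set
$$e(q)=\phi_Q(q)\{\mathrm{MRE}(\hat f_q)-\mathrm{MRE}(f_q^*)\}.$$
Then $\int e(q)\,dq$ is the mean regret over queries. Moreover, $\eta^{-1}\sup_qe(q)$ bounds the regret uniformly on $\{q:\phi_Q(q)\ge\eta\}$, which is the criterion of [5].

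With $\alpha>0$ denoting the smoothness in $q$, three exponents will appear:
$$\gamma=\frac b{2\beta+b},\qquad\rho=\frac\beta{2\beta+b},\qquad\kappa=\frac1{2+b/\beta+p/\alpha}.$$
We write $\iota=1\{m\ge N-1\}$. Positive constants $c,C$ depend only on $(b,p,K,\alpha,\beta,L)$ and may change from line to line. Any further dependence is shown by a subscript.

## 3. Query-dependent ranking by minimum distance

By Lemma 1, it suffices to estimate $\mu_q$. The method does so without estimating the type of any query.

### 3.1. A general formulation

Let $\mathcal D$ be a finite dictionary of integrable functions on $\mathcal Z^J$. Let $\mathcal A$ consist of the sets $\{\mu>\mu'\}$ with $\mu,\mu'\in\mathcal D$. For each $A\in\mathcal A$, let $g_A(Z_1,\dots,Z_N)$ be a statistic whose mean under $\phi^{\otimes N}$ approximates $\phi^{\otimes J}(A)$.

Divide $[0,1]^p$ into cubes of side $h$. Let $\{e_l\}$ be an orthonormal basis of the piecewise polynomials of degree at most $\lfloor\alpha\rfloor$, with each $e_l$ supported on one cube. Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ training queries. Let $\hat c_{l,A}$ be the median of the block averages of $e_l(Q_i)g_A(Z_{i1},\dots,Z_{iN})$. The proposed ranking function is $\hat f_q=f[\hat\mu_q]$, where
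$$\hat\mu_q\in\operatorname*{argmin}_{\mu\in\mathcal D}\ \max_{A\in\mathcal A}\Big|\mu(A)-\sum_l\hat c_{l,A}e_l(q)\Big|.\tag{3.1}$$

This is Yatracos' estimator [28], localized in $q$ and combined with the median of means [14]. For $B=1$, the sum in (3.1) is an average over training queries with smoothing weights $\sum_le_l(Q_i)e_l(q)$.

### 3.2. Observed queries

If $m\le N-2$, take $g_A=1\{(Z_1,\dots,Z_J)\in A\}$. For an observed query, however, $f_q^*$ depends on the joint law of $N+2$ documents, while each training query has only $N$. The next lemma bridges this gap.

**Lemma 2.** *Let $0<\varepsilon\le1$. For every measurable $A\subset\mathcal Z^J$ there is a function $g_A$ on $\mathcal Z^N$ such that, for all $\phi\in\mathcal F$,*
$$|\mathbb E_\phi g_A-\phi^{\otimes J}(A)|\le C(\varepsilon+\iota e^{-cN}),$$
$$\mathbb E_\phi g_A^2\le V:=CJ^2\exp\big(CJ^{\gamma-1}\min\{\log(1/\varepsilon),J\}\big).$$

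## 4. Asymptotic ranking theory

The assumptions concern each type separately. Nothing is assumed about $G$.

**Assumption A.** For all $\xi$ and $q$, $\phi_\xi(\cdot|q)\in\mathcal F$.

**Assumption B.** For all $\xi$ and $z$, $\|w_\xi\|_{C^\alpha}\le L$ and $\|\phi_\xi(z|\cdot)\|_{C^\alpha}\le L$.

Define the minimax regret
$$R_m(n,N)=\inf_{\hat f}\ \sup\ \mathbb E\sup_qe(q),$$
where the outer supremum is over populations satisfying Assumptions A and B. All lower bounds are proved for the smaller quantity $\mathbb E\int e(q)\,dq$. The theorems therefore hold for both the uniform and the mean regret.

Every $\mu_q$ belongs to
$$\mathcal M_J=\Big\{\int\phi^{\otimes J}d\Gamma(\phi):\ \Gamma\text{ a measure on }\mathcal F\text{ of mass at most }L\Big\}.$$
Let $\varepsilon_{\mathcal D}$ be the supremum of the $L_1$ distances from elements of $\mathcal M_J$ to $\mathcal D$.

**Lemma 3.** *Let $1/n\le\varepsilon\le1$. Use the statistics of Lemma 2 in (3.1), with $h^{-1}=\lceil(J^{\alpha+1}/\varepsilon)^{1/\alpha}\rceil$ and $B=\lceil C_1\log(nJ|\mathcal D|)\rceil$ for a large constant $C_1$. If $B>n$, use any ranking function. Under Assumptions A and B,*
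$$\mathbb E\sup_qe(q)\le C\Big\{\varepsilon+\varepsilon_{\mathcal D}+\iota e^{-cN}+\Big(\frac{VB}{nh^p}\Big)^{1/2}\Big\}.$$

The capacity of $m$ judgments is
$$\mathcal C_m=\sup_\Lambda I(\phi;Z_1,\dots,Z_m).$$
Here $I$ is mutual information in nats, $\phi$ has a finitely supported law $\Lambda$ on $\mathcal F$, and the $Z_j$ are independent draws from $\phi$. Its order is known to be $m^\gamma$ [27], which is also checked in the Appendix.

**Theorem 1.** *Let $1\le m\le N$.*

*(a) If $\log n\ge\mathcal C_m$, then*
$$R_m(n,N)\le C\exp\Big\{-c\,\frac{(\log n-\mathcal C_m)^2}{\log n}\Big\}+C\iota e^{-cN}.$$

*(b) For every $\delta\in(0,1)$ there are $c_\delta,m_\delta>0$ such that, if $m\ge m_\delta$ and $\log n\le(1-\delta)\mathcal C_m$, then*
$$R_m(n,N)\ge\begin{cases}c_\delta\,m^{-\rho},&\beta\le1,\\ c_\delta\,m^{-b-1/2},&\beta>1,\ b\ge2.\end{cases}$$

Individual ranking attains the rate $m^{-\rho}$ without any training set. For $\beta\le1$, Theorem 1 therefore says that $e^{(1-\delta)\mathcal C_m}$ training queries improve the worst-case regret by at most a constant factor. With $e^{(1+\delta)\mathcal C_m}$ queries, the regret falls to $Ce^{-c_\delta\mathcal C_m}$.

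The threshold does not depend on $p$, $\alpha$ or $N$. In particular, judging the training queries more deeply cannot make up for having too few of them.

The reason is that $m$ judgments distinguish about $e^{\mathcal C_m}$ types and no more. Below the threshold, the target may be of a type that the ideal ranking function recognizes but the training set never contains. Above it, every population can be approximated by a mixture small enough to be learned.

Finding the exact power of $n$ requires a better dictionary.

**Lemma 4.** *For $0<\varepsilon\le1$, the set $\mathcal M_J$ has an $\varepsilon$-net in $L_1$ of log-cardinality at most $\exp(CJ^\gamma)\,\varepsilon^{-b/\beta}$.*

The members of $\mathcal M_J$ are functions of $Jb$ continuous variables and may have infinitely many components. Even so, the power of $\varepsilon$ is that of a single density in $b$ variables.

**Theorem 2.** *For all $n,N\ge1$ and $0\le m\le N$,*
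$$R_m(n,N)\le C\Big[\min\big\{(m+1)^{-\rho},\ e^{Cm^\gamma}n^{-\kappa}\big\}+\iota e^{-cN}\Big],$$
$$R_m(n,N)\ge c\Big[\min\big\{(m+1)^{-\rho},\ e^{cm^\gamma}(nN)^{-\kappa}\big\}+\iota e^{-CN}\Big].$$

For fixed $N$ and $m\le N-2$, Theorem 2 gives $R_m(n,N)\asymp n^{-\kappa}$. This is the classical rate for estimating one smooth function of $(q,d)$.

For observed queries, the factor $N^{-\kappa}$ is absorbed by $e^{cN^\gamma}$, and there are three regimes.

| Judgments per query | $R_N(n,N)$ | Limiting factor |
|---|---|---|
| $N\le c\log n$ | $e^{-\Theta(N)}$ | identification |
| $C\log n\le N=o\big((\log n)^{1/\gamma}\big)$ | $n^{-\kappa+o(1)}$ | estimation |
| $N\ge C(\log n)^{1/\gamma}$ | $\asymp N^{-\rho}$ | unseen types |

## 5. Summary

Hidden heterogeneity does not rule out ranking at a rate in the number of queries. In the worst case, the number of queries needed is the exponential of the capacity of the target's judgments. Well above that number, and apart from an exponentially small identification error, the rate has the same power of $n$ as without hidden heterogeneity.

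The results have several limits. The estimator uses the values of $(\alpha,\beta,L)$ and is not computationally efficient. Densities are assumed to be bounded away from zero. For $\beta>1$, the exact individual rate is shown to be optimal only for $\log n\le c\,\mathcal C_m$. For $\beta>1$ and $b=1$, the critical value of $\log n$ is located only within a constant factor.

## Appendix: technical proofs

We use three standard facts. First, by [11], for every $r>0$,
$$\mathcal F\text{ contains a sup-norm }r\text{-net of log-cardinality at most }Cr^{-b/\beta}.\tag{A.1}$$

Second, for densities with values in $[1/L,L]$, the Kullback–Leibler divergence, the $\chi^2$ divergence and the squared Hellinger distance are all comparable to the squared $L_2$ distance.

Third, from $\ell\ge1$ draws of $\phi\in\mathcal F$ one can compute $\hat\nu\in\mathcal F$ with
$$P_\phi(\|\hat\nu-\phi\|_2\ge x)\le\exp(C\ell^\gamma-c\ell x^2),\qquad x\ge0.\tag{A.2}$$
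Indeed, minimize $\|\nu\|_2^2-2\ell^{-1}\sum_i\nu(Z_i)$ over an $\ell^{-\rho}$-net. By Bernstein's inequality, a net point at distance $x\ge2\ell^{-\rho}$ from $\phi$ beats the nearest one with probability at most $e^{-c\ell x^2}$. A union bound gives (A.2), and smaller $x$ are covered by enlarging $C$.

**Proof of Lemma 1.** For $f=\pm1$,
$$1\{(y-y')f<0\}=\tfrac12\big(1\{y\ne y'\}-\operatorname{sign}(y-y')f\big).$$
Hence $\phi_Q(q)\mathrm{MRE}(f)$ is a constant minus $\frac12\int\Delta_{\mu_q}f$, and the weighted regret equals $\int|\Delta_{\mu_q}|1\{f\ne f_q^*\}$. Wherever $f[\mu]\ne f_q^*$, we have $|\Delta_{\mu_q}|\le|\Delta_{\mu_q}-\Delta_\mu|$. Integration gives the result. □

**Proof of Lemma 2.** Only $\iota=1$ needs proof. By appending a coordinate if necessary, assume $A\subset\mathcal Z^{N+2}$. Put $t=\min\{\lceil\log_2(1/\varepsilon)\rceil,\lfloor c_0N\rfloor\}$ for a small $c_0\le1/4$. If $t=0$, take $g_A=0$.

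Otherwise, compute $\hat\nu$ from the first $N-2t$ coordinates and condition on them. Write $x=\|\hat\nu-\phi\|_2$, and let $f$ be the indicator of $A$ as a function of the remaining $2t+2$ coordinates.

*Step 1: construction.* Let $O_if=f-\int f\hat\nu(z_i)\,dz_i$. Split the remaining coordinates into two groups of size $t+1$. Let $O'$ and $O''$ be the products of the $O_i$ over the two groups, and set
$$\tilde f=(\mathrm{Id}-O')(\mathrm{Id}-O'')f.$$
Every term in the expansion of $\tilde f$ integrates out a coordinate in each group, so it depends on at most $2t$ coordinates. Average each term over all injective assignments of its arguments to $2t$ coordinates, and call the sum $g_A$. Together with the conditioning coordinates, $g_A$ uses $N$ observations.

The symmetrization $U$ of $\tilde f$ is the U-statistic with kernel $g_A$ on $2t+2$ observations. Thus $g_A$ and $\tilde f$ have the same mean. Hoeffding's decomposition [9] gives numbers $\sigma_a^2\ge0$ with
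$$\operatorname{Var}g_A=\sum_{a=1}^{2t}\binom{2t}a\sigma_a^2,\qquad\operatorname{Var}U=\sum_{a=1}^{2t}\binom{2t}a^2\binom{2t+2}a^{-1}\sigma_a^2 .$$
Therefore $\mathbb Eg_A^2\le\binom{2t+2}2\mathbb EU^2\le CN^2\,\mathbb E\tilde f^2$.

*Step 2: second moment.* For a function $u$ of one coordinate,
$$\mathbb E_\phi(O_iu)^2=\operatorname{Var}_\phi u+\Big(\int u(\phi-\hat\nu)\Big)^2\le(1+Lx^2)\operatorname{Var}_\phi u.$$
So, conditionally, $\mathbb E\tilde f^2\le16\exp\{2(t+1)Lx^2\}$. By (A.2), $\mathbb Ee^{c'Nx^2}\le e^{CN^\gamma}$ for some $c'>0$. Choose $c_0$ so that $2(t+1)L\le c'N$. Jensen's inequality then gives the unconditional bound $\mathbb E\tilde f^2\le16\exp(CtN^{\gamma-1})$, as required.

*Step 3: bias.* Under $\phi$, applying $O_i$ replaces integration against $\phi$ by integration against $\phi-\hat\nu$. With $y=\|\phi-\hat\nu\|_1\le\min(2,x)$, the conditional bias is thus at most $2y^{t+1}+y^{2t+2}$. Its mean is at most
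$$3\cdot2^{-t}+3\cdot4^{t+1}P(x>1/2)\le C2^{-t},$$
by (A.2) and for small $c_0$. Finally, $2^{-t}\le C(\varepsilon+e^{-cN})$. □

**Proof of Lemma 3.** Since $e(q)\le L$, the bound is trivial if $B>n$. Assume $B\le n$.

Apply Leibniz' rule to $w_\xi(q)\phi_\xi(\cdot|q)^{\otimes J}$. A derivative of order $\ell<\alpha$ has at most $(J+1)^\ell$ terms, each with at most $\ell$ differentiated factors. Undifferentiated document factors integrate to one, and a Hölder increment costs another factor $J+1$. Hence $q\mapsto\mu_q(A)$ has $C^\alpha$ norm at most $CJ^{\alpha+1}$.

Let $c_{l,A}=\mathbb E[e_l(Q)g_A]$. Projection onto the span of the $e_l$ is bounded in sup norm and reproduces polynomials. Lemma 2 and the choice of $h$ therefore give
$$\sup_q\Big|\sum_lc_{l,A}e_l(q)-\mu_q(A)\Big|\le C(\varepsilon+\iota e^{-cN}).$$

Also $\mathbb E[e_l(Q)^2g_A^2]\le LV$. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks show that $|\hat c_{l,A}-c_{l,A}|\le C(VB/n)^{1/2}$, except with probability $e^{-B/8}$. For large $C_1$, this holds for all $(l,A)$ with probability at least $1-1/n$. Since $\sum_l|e_l(q)|\le Ch^{-p/2}$, on that event every sum in (3.1) is within
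$$\zeta=C\{\varepsilon+\iota e^{-cN}+(VB/(nh^p))^{1/2}\}$$
of $\mu_q(A)$.

Let $\mu^\circ\in\mathcal D$ be nearest to $\mu_q$. Its criterion value in (3.1) is at most $\varepsilon_{\mathcal D}+\zeta$, and hence so is that of $\hat\mu_q$. It follows that
$$\|\hat\mu_q-\mu^\circ\|_1\le2\max_{A\in\mathcal A}|\hat\mu_q(A)-\mu^\circ(A)|\le4(\varepsilon_{\mathcal D}+\zeta).$$
Now apply Lemma 1. The exceptional event contributes at most $L/n\le L\varepsilon$. □

The next lemma makes the threshold sharp. Bounded differences would give fluctuations of order $\sqrt J$, which exceeds the capacity when $\beta>b/2$.

**Lemma 5.** *Let $\mathcal F'$ be a family of densities with values in $[1/L,L]$ that satisfies (A.1). Let $\mathcal F_0\subset\mathcal F'$ be finite, with capacity $\mathcal C$ for $J\ge1$ observations. Put $k=J^\gamma$ and $\tau(x)=2\exp\{-cx^2/(k+x)\}$. There are a density $\bar P$ on $\mathcal Z^J$ and a law $\Lambda'$ on $\mathcal F_0$ with $\int\phi^{\otimes J}d\Lambda'\le4\bar P$ such that, for all $x\ge0$, the variables $X_\phi=\log(\phi^{\otimes J}/\bar P)$ satisfy*
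$$P_\phi(X_\phi>\mathcal C+1+x)\le\tau(x)\quad\text{for }\phi\in\mathcal F_0,$$
$$P_\phi(X_\phi<\mathcal C-1-x)\le\tau(x)\quad\text{for }\phi\in\operatorname{supp}\Lambda'.$$

**Proof.** *Step 1: means.* Let $r=J^{-\rho}$, so that $Jr^2=k$. Let $\Lambda_0$ be uniform on an $r$-net $\{\nu_j\}$ of $\mathcal F'$ with at most $e^{Ck}$ points. Let $\Lambda$ achieve the capacity of $\mathcal F_0$. Define $\bar\Lambda=(\Lambda+\Lambda_0)/2$ and $\bar P=\int\psi^{\otimes J}d\bar\Lambda(\psi)$.

The optimality condition for capacity [6] states that $\mathrm{KL}(\phi^{\otimes J}\|\int\psi^{\otimes J}d\Lambda)\le\mathcal C$ for all $\phi\in\mathcal F_0$. Hence $\mathbb E_\phi X_\phi\le\mathcal C+\log2$. Also $\int\mathbb E_\phi X_\phi\,d\Lambda\ge\mathcal C$, so the set $\{\phi:\mathbb E_\phi X_\phi\ge\mathcal C-1\}$ has $\Lambda$-mass at least $1/2$. Let $\Lambda'$ be $\Lambda$ conditioned on this set.

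It remains to show that $X=X_\phi$ concentrates about its mean under $\phi$.

*Step 2: increments.* Let $\pi$ be the posterior under $\bar\Lambda$. Let $p_i$ be the predictive density of $Z_i$ given the other observations. Then $X$ is $\log(\phi/p_i)(Z_i)$ plus a function of the other observations. The posterior without $Z_i$ is at most $L^2\pi$, so pointwise
$$\log^2(\phi/p_i)\le L^4\int(\psi-\phi)^2d\pi(\psi).$$

Partition the support of $\bar\Lambda$ into cells according to the nearest $\nu_j$. Put $u_j=(\nu_j-\phi)^2+\|\nu_j-\phi\|_2^2$ and $U_j=\sum_iu_j(Z_i)$. Let $X^{(i)}$ be $X$ with $Z_i$ independently resampled. Then
$$W:=\sum_i\mathbb E\big[(X-X^{(i)})^2\mid Z_1,\dots,Z_J\big]\le Ck+C\sum_j\pi(j)U_j,\tag{A.3}$$
where $\pi(j)$ is the posterior mass of cell $j$.

*Step 3: an exponential moment of $W$.* We use Walker's square-root argument [22]. Let $P_j$ be the mixture density given cell $j$. Then
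$$\pi(j)\le\pi(j)^{1/2}\le e^{X/2}(P_j/\phi^{\otimes J})^{1/2}.$$
Every predictive density $\psi$ of $P_j$ is within $r$ of $\nu_j$. So, for a small constant $c_1$,
$$\int\sqrt{\psi\phi}\;e^{c_1u_j}\le1-\frac{\|\psi-\phi\|_2^2}{8L}+4Lc_1\|\nu_j-\phi\|_2^2\le1+Cr^2.$$
Conditioning on one observation at a time gives $\mathbb E[(P_j/\phi^{\otimes J})^{1/2}e^{c_1U_j}]\le e^{Ck}$.

Let $H=\sum_j(P_j/\phi^{\otimes J})^{1/2}e^{c_1U_j}$, so that $\mathbb EH\le e^{Ck}$. By Jensen's inequality, $\exp\{c_1\sum_j\pi(j)U_j\}\le e^{X/2}H$. Bounding $\bar P$ below by the component at the net point nearest to $\phi$ gives $\mathbb Ee^X\le e^{Ck}$. The Cauchy–Schwarz inequality and (A.3) now yield $\mathbb Ee^{c_2W}\le e^{Ck}$ for some $c_2>0$.

*Step 4: tails.* The exponential Efron–Stein inequality [3, Theorem 2] gives, for $\lambda,\theta>0$ with $\lambda\theta<1$,
$$\log\mathbb Ee^{\pm\lambda(X-\mathbb EX)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb Ee^{\lambda W/\theta}.$$
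With $\theta=\lambda/c_2$, the right side is at most $C\lambda^2k$ whenever $\lambda^2\le c_2/2$. Chernoff's bound completes the proof. □

The next two lemmas are variants of Assouad's method [19]. They concern populations indexed by signs $\sigma_{jl}=\pm1$. The type $j$ is uniform on $\{1,\dots,M\}$, the feature is uniform and independent of $j$, and
$$\phi_{j,\sigma}(d,y|q)=\psi_j(d,y)+\varepsilon\chi(y)\sum_l\sigma_{jl}\,\omega_{jl}(q,d).\tag{A.4}$$
Here $\chi(y)=1\{y=K\}-1\{y=1\}$. For each $j$, the bumps $\omega_{jl}$ have disjoint supports and vanish unless $d$ lies in a cube $\Omega$.

A *decoder* is a function $\hat\jmath(S)$ that does not use the grades of documents in $\Omega$. Its law given $j$ depends on neither $q$ nor $\sigma$. Its error is $e_0=P(\hat\jmath\ne j)$.

Define
$$\Delta_{j,\sigma}(q,d,d')=K^{-2}\sum_{y,y'}\operatorname{sign}(y-y')\,\phi_{j,\sigma}(d,y|q)\,\phi_{j,\sigma}(d',y'|q),$$
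and let $\Delta_j(d,d')$ be its value at $\varepsilon=0$. Put $a=2(K-1)/K^2$. If $\omega_{jl}(q,d)=1$ and all bumps of type $j$ vanish at $(q,d')$, direct computation gives
$$\Delta_{j,\sigma}=\Delta_j+\varepsilon\sigma_{jl}\,a_j(d'),\qquad a/L\le a_j(d')\le aL.\tag{A.5}$$

**Lemma 6.** *Suppose that all populations (A.4) satisfy Assumptions A and B. Let $E_1,\dots,E_M\subset[0,1]^{p+2b}$ each have volume $v$, and suppose that:*

1. *each point of $E_j$ has an index $l$ such that $\sigma_{jl}\Delta_{j,\sigma}\ge\underline\Delta>0$ there for all $\sigma$;*
2. *$|\Delta_{i,\sigma}|\le\overline\Delta$ on $\bigcup_jE_j$ for all $i$ and $\sigma$;*
3. *given the target's type and feature, flipping one sign changes the joint law of the training set and $S$ by at most $1/2$ in total variation.*

*Then $R_m(n,N)\ge v(\underline\Delta/4-2\overline\Delta e_0)$.*

**Proof.** Draw $\sigma$ uniformly. Given $\hat f$, let $f^\circ$ equal the assigned sign $\sigma_{\hat\jmath l}$ on $E_{\hat\jmath}$ and equal $\hat f$ elsewhere. Since $f^*$ is at least as good as $f^\circ$, the mean regret is at least
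$$\mathbb E\int_{E_{\hat\jmath}}\Delta_{j,\sigma}\,(f^\circ-\hat f)/2.$$
The event $\hat\jmath\ne j$ contributes at least $-\overline\Delta ve_0$. On the event $\hat\jmath=j$, the integrand is at least $\underline\Delta\,1\{\hat f\ne\sigma_{jl}\}$. By condition 3, $P(\hat f\ne\sigma_{jl})\ge1/4$ at each point of $E_j$. This event therefore contributes at least $\underline\Delta v(1/4-e_0)$. Finally, $\underline\Delta\le\overline\Delta$. □

**Lemma 7.** *Let $0<\theta\le1/4$ and $\Omega=[0,\theta]^b$. Let $\psi_1,\dots,\psi_M$ be densities that do not vary with $d$ on $\Omega$, with $\psi_j\ge1/L+\theta$ and $\|\psi_j\|_{C^\beta}\le L-\theta$. If some decoder has error at most $1/(16L^2)$, then*
$$R_m(n,N)\ge c_\theta\min\{(m+1)^{-\rho},(M/(nN))^\kappa\}.$$
*If also $n\le M/4$, then $R_m(n,N)\ge c_\theta(m+1)^{-\rho}$.*

**Proof.** Tile $[0,1]^p\times[0,\theta/2]^b$ by congruent boxes with sides of order $\varepsilon^{1/\alpha}$ in $q$ and $\varepsilon^{1/\beta}$ in $d$. In box $l$, let $\omega_{jl}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$ that equals one on the middle half of the box. Take the implied constants large, depending on $\theta$, and $\varepsilon\le c_\theta$. The perturbation in (A.4) then has both Hölder norms at most $\theta$, so Assumptions A and B hold.

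Let $E_j$ consist of the points with $(q,d)$ in the middle half of a box and $d'\in[\theta/2,\theta]^b$. Then $v\ge c_\theta$, and every $\Delta_i$ vanishes on $E_j$. By (A.5), conditions 1 and 2 hold with $\underline\Delta=a\varepsilon/L$ and $\overline\Delta=aL\varepsilon$.

Flipping one sign changes the law of $S$ by at most $C_\theta m\varepsilon^{1/\rho}$ in Kullback–Leibler divergence. For the training set, even with its types revealed, the divergence is at most $C_\theta(nN/M)\varepsilon^{1/\kappa}$. The total variation for the training set is also at most $n/M$, which bounds the probability that the affected type occurs.

By Pinsker's inequality, condition 3 holds when $\varepsilon$ is a small multiple of either claimed rate. Lemma 6 then gives $R_m(n,N)\ge va\varepsilon/(8L)$. □

**A simple code and the order of $\mathcal C_m$.** Divide $[1/2,1]^b$ into $\ell^b\ge8$ cubes. Put on each a smooth function of $d$ with zero integral and amplitude $c\ell^{-\beta}$. The Varshamov–Gilbert bound [19] gives $M\ge2^{\ell^b/8}$ sign vectors at mutual Hamming distance at least $\ell^b/8$.

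Adding the signed sums to the constant $1$ gives densities $\psi_j$ as in Lemma 7, with $\theta=1/4$. Their Hellinger affinities are at most $1-c\ell^{-2\beta}$, so maximum likelihood decoding has error at most $2^{\ell^b}\exp(-cm\ell^{-2\beta})$. This is below $1/(16L^2)$ for $\ell=\lfloor c'm^{1/(2\beta+b)}\rfloor$ with $c'$ small. Taking $M=1$ for bounded $m$, we conclude that
$$\text{Lemma 7 applies with }\theta=1/4\text{ and }M\ge c\,e^{cm^\gamma}.\tag{A.6}$$

Fano's inequality and $\mathcal C_m\ge\mathcal C_1>0$ give $\mathcal C_m\ge cm^\gamma$. Comparison with the uniform mixture over an $r$-net gives $\mathcal C_m\le Cr^{-b/\beta}+Lmr^2$, which is at most $Cm^\gamma$ for $r=m^{-\rho}$. Finally, $\mathcal C_m/m$ is nonincreasing, because the increments $I(\phi;Z_{m+1}\mid Z_1,\dots,Z_m)$ are nonincreasing.

**Proof of Theorem 1(a).** Put $x=\log n-\mathcal C_m$ and $k=J^\gamma$, so that $k+x\asymp\log n$. We may assume $x\ge C'\sqrt k$ for a large constant $C'$, since otherwise the claim is trivial. Let $\varepsilon=\exp\{-c_3x^2/(k+x)\}$ with $c_3$ small. Then $\tau(x/2)\le2\varepsilon$ and $\log(1/\varepsilon)\le c_3x$.

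Let $\mathcal F_0$ be an $(\varepsilon/J)$-net of $\mathcal F$. Replacing $\phi$ by its nearest net point changes $\phi^{\otimes J}$ by at most $\varepsilon$ in $L_1$. Apply Lemma 5 to $\mathcal F_0$, and set
$$u=\mathcal C_J+1+x/2,\qquad T=\lceil e^u/\varepsilon^2\rceil.$$
For $\phi\in\mathcal F_0$, the truncation $\tilde\phi=\phi^{\otimes J}1\{X_\phi\le u\}$ satisfies
$$\|\phi^{\otimes J}-\tilde\phi\|_1\le2\varepsilon,\qquad\int\tilde\phi^2/\bar P\le e^u.$$

Draw $\phi_1,\dots,\phi_T$ independently from any law $\Gamma$ on $\mathcal F_0$. The $L_1$ norm is at most the $L_2(1/\bar P)$ norm, so
$$\mathbb E\Big\|\frac1T\sum_{i=1}^T\phi_i^{\otimes J}-\int\phi^{\otimes J}d\Gamma\Big\|_1\le4\varepsilon+(e^u/T)^{1/2}\le5\varepsilon.$$

Let $\mathcal D$ consist of all such averages of $T$ terms, multiplied by numbers in $\varepsilon\mathbb Z\cap[0,L]$. Then $\varepsilon_{\mathcal D}\le C\varepsilon$ and $\log|\mathcal D|\le e^u(J/\varepsilon)^C$. Moreover, $\log n\le2e^u$, $Vh^{-p}\le(J/\varepsilon)^C$, and $\mathcal C_J\le(1+2/m)\mathcal C_m\le\mathcal C_m+C$. Hence
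$$\log\frac{VB}{nh^p}\le-\frac x2+C\log\frac J\varepsilon\le-\frac x4\le2\log\varepsilon$$
for large $C'$ and small $c_3$. Lemma 3 completes the proof. □

**Proof of Theorem 1(b).** *Step 1: making room costs little capacity.* Fix a small $t>0$. Degrade a judged document in two stages. With probability $t$, replace it by a uniform point of $\mathcal Z$. Then, if the document lies in $[0,t]^b$, replace its grade by a uniform one.

Let $\phi^\circ$ be the resulting density, and let $\mathcal F^\circ=\{\phi^\circ:\phi\in\mathcal F\}$. This family satisfies the hypotheses of Lemma 5. For $g=\phi-\nu$,
$$\mathrm{KL}(\phi\|\nu)=\int g^2\int_0^1\frac{1-x}{\nu+xg}\,dx.$$
Outside $[0,t]^b$, degradation multiplies the integrand by at least $(1-t)^2/(1+Lt)$. The cube has volume at most $t$. Therefore
$$\mathrm{KL}(\phi\|\nu)-\mathrm{KL}(\phi^\circ\|\nu^\circ)\le Ct\|\phi-\nu\|_\infty^2.$$

Let $\phi$ be random, let $\nu$ be its nearest point in an $r$-net, and let $S^\circ$ be the degraded sample. By the chain rule, $m$ times the left side above is the conditional divergence of $S$ given $S^\circ$. Thus
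$$I(\phi;S)-I(\phi;S^\circ)=I(\nu;S\mid S^\circ)+I(\phi;S\mid S^\circ,\nu)\le Cr^{-b/\beta}+Ctmr^2.$$
For $r=(tm)^{-\rho}$, the right side is at most $Ct^\gamma\mathcal C_m$. We may therefore fix $t\le\delta/4$, depending on $\delta$ but not on $m$, such that some finite $\mathcal F_0\subset\mathcal F^\circ$ has capacity at least $(1-\delta/16)\mathcal C_m$.

*Step 2: a code near capacity.* Apply Lemma 5 to $\mathcal F_0$ with $m$ observations. Set
$$u=(1-\delta/8)\mathcal C_m-1,\qquad M=\lceil e^{(1-\delta/4)\mathcal C_m}\rceil.$$
Following Shannon's random coding argument, draw $M$ codewords independently from $\Lambda'$. Decode to the first codeword with $X\ge u$, or to the first codeword if there is none.

The true codeword fails the test with probability at most $\tau(\delta\mathcal C_m/16)$. Any other passes it with probability at most $4e^{-u}$, by Markov's inequality and $\int e^{X_\phi}d\Lambda'\le4$. So, for large $m$, some code $\phi_1^\circ,\dots,\phi_M^\circ$ has average error at most $\exp(-c_\delta m^\gamma)$.

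The test statistics do not depend on grades in $[0,t]^b$. The same decoder therefore works for the densities $\psi_j'=(1-t)\phi_j+t$. These satisfy $\psi_j'\ge1/L+t/2$ and $\|\psi_j'\|_{C^\beta}\le L-t$.

*Step 3: the case $\beta\le1$.* Use Step 2 with $m'=\lfloor(1-t)m\rfloor$ observations. Since $\mathcal C_{m'}\ge(m'/m)\mathcal C_m$, for large $m$ we have $\log M\ge(1-2\delta/3)\mathcal C_m$, and hence $n\le M/4$.

Define $\Phi(d)_i=(d_i-\theta)_+/(1-\theta)$, and let $\psi_j$ be the density proportional to $\psi_j'(\Phi(d),y)$. It does not vary with $d$ on $[0,\theta]^b$. The normalizing constant is $1+O(\theta)$, and $\Phi$ is $(1-\theta)^{-1}$-Lipschitz. So the bounds required in Lemma 7 hold when $\theta$ is a small multiple of $t$.

For such $\theta$, a document lies in $(\theta,1]^b$ with probability at least $1-t/2$. Conditionally on that event, $(\Phi(D),Y)$ has density exactly $\psi_j'$. With probability tending to one, $S$ contains at least $m'$ such documents. Applying the decoder of Step 2 to the first $m'$ of them gives an error tending to zero. Lemma 7 yields $R_m(n,N)\ge c_\delta m^{-\rho}$.

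*Step 4: the case $\beta>1$ and $b\ge2$.* Use Step 2 with $m$ observations, and take $\psi_j=\psi_j'$ and $\Omega=[0,t]^b$. Again $n\le M/4$ for large $m$.

Consider a circle of radius $t/4$ about the center of $\Omega$. The function $\Delta_j$ is continuous and antisymmetric, so it vanishes at some antipodal pair $(d_j,d_j')$ on the circle. Give type $j$ a single smooth bump with values in $[0,1]$, equal to one within distance $t/16$ of $d_j$ and supported within distance $t/8$.

Take $\varepsilon=cm^{-1/2}$. For large $m$, Assumptions A and B hold. Condition 3 of Lemma 6 also holds, since the divergence for $S$ is at most $Cm\varepsilon^2$ and $n\le M/4$.

Let $E_j$ consist of all $(q,d,d')$ with $d$ and $d'$ within $c'\varepsilon$ of $d_j$ and $d_j'$, respectively. Since $\Delta_j$ is Lipschitz, (A.5) gives condition 1 with $\underline\Delta=a\varepsilon/(2L)$ when $c'$ is small. Condition 2 holds with $\overline\Delta=L^2$. The decoding error is $o(\varepsilon)$ and $v\asymp\varepsilon^{2b}$, so Lemma 6 gives $R_m(n,N)\ge c_\delta\varepsilon^{2b+1}$. □

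**Proof of Lemma 4.** Put $k=J^\gamma$, $r=J^{-\rho}$ and $s=\beta/b$, so that $r^2=k/J=k^{-2s}$. Let $A_k$ denote a quantity $e^{Ck}$ whose constant may change between occurrences. It absorbs fixed powers of $J$.

By (A.1), $\mathcal M_J$ lies in a sum of $A_k$ sets, each consisting of mixtures over densities within $r$ of a fixed $\nu\in\mathcal F$. It suffices to prove the bound for one such set and apply it with $\varepsilon/A_k$. By scaling, we may assume that the mixing measures have mass at most one.

Let $\mathcal H=L_2(1/\nu)$. In $\mathcal H$, the density $\nu$ is a unit vector orthogonal to every function with zero integral. The norm of $\mathcal H^{\otimes J}$ dominates the $L_1$ norm, so it suffices to find a net in $\mathcal H^{\otimes J}$.

Let $\mathcal V_j$ be the space of functions that, for each grade, are piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the ordinary $L_2$ projection onto $\mathcal V_j$, with $\Pi_{-1}=0$. For a suitable $C_0$, all relevant differences $\phi-\nu$ lie in
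$$\mathcal U=\Big\{g:\ \int g=0,\ \|g\|_2\le r,\ \|g-\Pi_jg\|_2\le C_02^{-j\beta}\text{ for all }j\ge0\Big\}.$$
This set is convex and is mapped into itself by each $\Pi_j$. For $g\in\mathcal U$, the tensor powers of $\nu+g$ of order at most $J$ have norm at most $(1+Lr^2)^{J/2}\le A_k$.

*Step 1: linear approximation.* Fix $\max(0,s-1/2)<s_1<s_2<s$. We show that for every $\ell\ge1$ there is a subspace $\mathcal E\subset\mathcal H^{\otimes(J-1)}$ with
$$\dim\mathcal E\le A_k\ell,\qquad\sup_{g\in\mathcal U}\operatorname{dist}\big((\nu+g)^{\otimes(J-1)},\mathcal E\big)\le A_k\ell^{-s_1}.\tag{A.7}$$

Complete $\nu$ to an orthonormal basis of $\mathcal H$ adapted to the zero-integral parts of $\mathcal V_0\subset\mathcal V_1\subset\cdots$. Level $i$ has at most $C2^{ib}$ vectors. The component $g_{(i)}$ of $g\in\mathcal U$ at that level has norm at most $C2^{-i\beta}$.

Give $\nu$ weight one, and give the vectors at level $i$ weight $\lambda_i=2\max(1,2^{ib}/k)^{2s_2}$. Then
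$$\sum_i\lambda_i\|g_{(i)}\|_{\mathcal H}^2\le Cr^2+Ck^{-2s}\le Ck/J.$$
Give product basis vectors the product weights. The weighted squared norm of $(\nu+g)^{\otimes(J-1)}$ is at most $(1+Ck/J)^J\le A_k$. Deleting the coordinates of weight above $\ell^{2s_1}$ therefore causes an error of at most $A_k\ell^{-s_1}$.

What remains is a symmetric tensor. The space of such tensors has dimension at most the number of finite multisets of basis vectors other than $\nu$ whose product weight is at most $\ell^{2s_1}$. Summing $\ell\cdot(\text{weight})^{-1/(2s_1)}$ over all multisets bounds this number by
$$\ell\prod_i\big(1-\lambda_i^{-1/(2s_1)}\big)^{-C2^{ib}}\le\ell\exp\Big(C\sum_i2^{ib}\max(1,2^{ib}/k)^{-s_2/s_1}\Big)\le A_k\ell.$$
This proves (A.7).

*Step 2: one level.* Let
$$\mathcal T_j=\{v\otimes(\nu+g)^{\otimes(J-1)}:\ v\in\mathcal V_j,\ \|v\|_{\mathcal H}\le1,\ g\in\mathcal U\cap\mathcal V_j\}.$$
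Since $s_1>s-1/2$, we can fix $\vartheta$ with $2/(1+2s_1)<\vartheta<1/s$. We claim that, for $0<\delta\le1$,
$$\overline{\operatorname{conv}}\,\mathcal T_j\text{ has an }A_k\delta\text{-net of log-cardinality at most }A_k2^{jb}\delta^{-\vartheta}.\tag{A.8}$$

The argument combines a volume bound with Maurey's sampling method [15], in the manner of [1]. Take $\ell=\delta^{-2/(1+2s_1)}$ in (A.7), and project onto $\mathcal V_j\otimes\mathcal E$. The projected hull lies in a ball of radius $A_k$ and dimension at most $A_k2^{jb}\ell$. It thus has an $A_k\delta$-net of log-cardinality $A_k2^{jb}\ell\log(3/\delta)$.

The residuals of the points of $\mathcal T_j$ have norm at most $A_k\ell^{-s_1}$. They are an $A_k$-Lipschitz image of a bounded subset of $\mathcal V_j\times\mathcal V_j$. So they have an $A_k\delta$-net of log-cardinality $C2^{jb}\log(3/\delta)$.

In a Hilbert space, random sampling shows that a convex combination of vectors of norm at most $x$ is within $x/\sqrt T$ of an average of $T$ of them. Take $T=\lceil\ell\rceil$ and note that $\ell^{-s_1-1/2}=\delta$. The residual hull then has an $A_k\delta$-net of log-cardinality $C2^{jb}\ell\log(3/\delta)$. Since $\ell\log(3/\delta)\le C\delta^{-\vartheta}$, this proves (A.8).

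*Step 3: summing the levels.* For $g\in\mathcal U$, put $v_j=\Pi_jg-\Pi_{j-1}g$, so that $\|v_j\|_{\mathcal H}\le C2^{-j\beta}$. Let $\operatorname{Sym}$ denote symmetrization, which is a contraction. Telescoping gives
$$(\nu+g)^{\otimes J}=\nu^{\otimes J}+J\sum_{j\ge0}\int_0^1\operatorname{Sym}\big[v_j\otimes(\nu+\Pi_{j-1}g+xv_j)^{\otimes(J-1)}\big]dx.$$
Every mixture under consideration therefore lies in
$$[0,1]\,\nu^{\otimes J}+\sum_{j\ge0}CJ2^{-j\beta}\operatorname{Sym}\big(\overline{\operatorname{conv}}\,\mathcal T_j\big).$$

Choose $\beta'>\beta$ with $\vartheta\beta'<b$, and fix an integer $j_*\ge0$. Discard the levels above $j_*$. Discretize $[0,1]$ with mesh $2^{-j_*\beta}$. For each $j\le j_*$, apply (A.8) with $\delta=2^{-(j_*-j)\beta'}$.

Since $\beta'>\beta$, the total error is at most $A_k2^{-j_*\beta}$. Since $\vartheta\beta'<b$, the total log-cardinality is at most
$$C(j_*+1)+A_k\sum_{j\le j_*}2^{jb+(j_*-j)\vartheta\beta'}\le A_k2^{j_*b}.$$
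Take the least $j_*$ for which the error bound is at most $\varepsilon$. □

**Proof of Theorem 2.** *Step 1: upper bounds.* Let $\varepsilon=n^{-\kappa}$ and take $\mathcal D$ from Lemma 4. In Lemma 3,
$$\frac{VB}{nh^p}\le e^{CJ^\gamma}\frac{\varepsilon^{-b/\beta-p/\alpha}}n=e^{CJ^\gamma}\varepsilon^2.$$
This gives the bound in $n$.

For the other bound, we may assume $m\ge1$. Compute $\hat\nu$ from $S$ as in (A.2), and rank as if the two new documents had density $\hat\nu\otimes\hat\nu$. Condition on $(\xi,q,S)$ and apply Lemma 1 to the pair. The regret relative to the best rule that knows $\xi$ is at most $2\|\hat\nu-\phi_\xi(\cdot|q)\|_1$. By (A.2), its mean is at most $Cm^{-\rho}$. The rule $f_q^*$ cannot beat the best rule that knows $\xi$, so the same bound holds relative to $f_q^*$.

*Step 2: the first lower bound.* The term involving the minimum follows from Lemma 7 and (A.6).

*Step 3: identification.* Let $m\in\{N-1,N\}$. It remains to prove $R_m(n,N)\ge ce^{-CN}$.

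Split $[0,1]^b$ into left, middle and right thirds along the first coordinate. Fix smooth nonzero functions $u_1,u_2$ with $C^\beta$ norms at most $1/4$. Let $u_1$ have zero integral and be supported in the left third. Let $u_2$ be supported in the right third.

Consider two populations with uniform, uninformative features. In both, the type $j$ is $\mathrm{Binomial}(N,1/2)$, and
$$\phi_j^\pm(d,y)=1+(j/N)u_1(d)\pm(-1)^j\chi(y)u_2(d).$$
The finite-difference identity gives
$$\mathbb E[(-1)^j(j/N)^i]=0\quad(0\le i<N),\qquad\big|\mathbb E[(-1)^j(j/N)^N]\big|=\frac{N!}{(2N)^N}\ge(2e)^{-N}.$$

Expand the density of $N$ documents. A term that depends on the choice of $\pm$ contains $(-1)^j$ and at most $N-1$ factors $j/N$, so its mean is zero. The training set therefore has the same law under both populations, for every $n$.

Now restrict to configurations in which all documents of $S$ lie in the left third and $d$ lies in the right third. Let $d'$ lie in the left third if $m=N-1$, and in the middle third if $m=N$. Exactly $N$ documents $d_1,\dots,d_N$ then lie in the left third, and
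$$\Delta_{\mu^\pm}=\pm a\,u_2(d)\,\mathbb E[(-1)^j(j/N)^N]\prod_{i=1}^Nu_1(d_i).$$
The two ideal ranking functions disagree wherever this is nonzero. By the regret identity in the proof of Lemma 1, the mean regrets of any method under the two populations sum to at least $c\,(\|u_1\|_1/(2e))^N\ge ce^{-CN}$. □
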